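\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp Thresholds for Computing Equilibria in Multimarket Oligopolies with Firm-Specific Prices and Economies of Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harks and Timmermans compute $\epsilon$-approximate Cournot--Nash equilibria in pseudo-polynomial time for multimarket oligopolies with production costs $c_iX^2$, $c_i\ge 0$, and firm-specific, decreasing, concave prices $p_{i,e}$ that are Lipschitz continuous together with their derivatives. We determine how far below zero $c_i$ can go. Call $\sigma_i=-2c_i\sum_e 1/|p'_{i,e}(0)|$ the \emph{scale index} of firm $i$. A pseudo-polynomial algorithm still exists if all indices are at most $1/2$. For every larger bound the problem is PPAD-hard for a constant $\epsilon$, even with affine prices, two markets per firm and coefficients from a fixed finite set.

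For firm-specific affine prices, at most $\Delta$ markets per firm and indices in a fixed rational interval $[\alpha,\beta]$ with $\alpha\le0\le\beta<1$, we prove a dichotomy with an explicit criterion. Either a simple iteration contracts in some $\ell_q$-norm and the exact equilibrium can be found in polynomial time, or constant-error approximation is PPAD-hard. For $\alpha=0$ and $\Delta\ge3$ the threshold is $\beta=\Delta/(2\Delta-2)$, where the iteration contracts for $q=\Delta/(\Delta-2)$.
\end{abstract}

\section{Introduction}

In a multimarket Cournot oligopoly, each firm sells on several markets, and its production cost links these decisions. Bulow, Geanakoplos and Klemperer~\cite{BGK} showed that the sign of this link matters. Under diseconomies of scale, selling more on one market makes the other markets less attractive. Under economies of scale it makes them more attractive. The first case is closely tied to atomic splittable congestion games, and this connection has led to efficient algorithms. The second case describes technologies whose marginal cost falls with output. As long as it falls slowly, profits stay concave and equilibria exist, but those algorithms no longer apply. We ask how strong the economies of scale can be before equilibria become hard to compute.

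\subsection{Related Work}

Harks and Timmermans~\cite{HT} approximate equilibria of atomic splittable polymatroid congestion games with non-decreasing convex costs by splitting demands into small packets. They deduce a pseudo-polynomial algorithm for oligopolies with firm-specific concave prices and costs $c_iX^2$. Their reduction gives each firm a private resource whose cost has slope $c_i$, so it needs $c_i\ge0$. For affine prices and $c_i\ge 0$ they compute exact equilibria in polynomial time~\cite{HTaffine}. Harks~\cite{Harks} extends the underlying affine algorithm to polymatroids. On general networks, Klimm and Warode~\cite{KW} show that player-specific affine costs already make the problem PPAD-complete.

The closest recent work is by Hajiaghayi and Mahdavi~\cite{HM}. For capacitated firms with firm-specific concave polynomial prices and \emph{convex} polynomial costs of total output, they achieve a running time polynomial in the input size and $\log(1/\epsilon)$. They also prove PPAD-hardness for common prices of degree at least four and convex quadratic costs of the whole vector of deliveries. Their reduction amplifies a signal along layers of relay firms, and ours has this structure too. Their amplification comes from the curvature of the prices. In our hard instances prices are affine and costs depend only on total output.

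For common affine prices the game has a potential function, see Abolhassani et al.~\cite{ABHMS}. Villena and Araneda~\cite{VA} study the dynamic stability of multimarket models with quadratic costs of either sign. On a single market with an affine price, $\sigma_i<1$ is the classical stability condition $C_i''>p'$ of Hahn~\cite{Hahn}. We know of no earlier complexity threshold for economies of scale in the model of~\cite{HT}.

\subsection{Our Results}

We work in the oligopoly model of~\cite{HT}, with firm-specific prices, and allow $c_i<0$. The firms of~\cite{HT} have scale index $\sigma_i\le0$. For affine prices, a firm's profit is concave in its own strategy as long as $\sigma_i\le2$.

We show that the pseudo-polynomial guarantee of~\cite{HT} extends to $\sigma_i\le1/2$ (Theorem~\ref{thm:concave}). It extends to no larger bound, unless all problems in PPAD can be solved in polynomial time (Corollary~\ref{cor:half}). In the hard instances prices are affine, each firm serves two markets, and the accuracy and all coefficients are constants. So even an arbitrary dependence of the running time on these parameters would not help.

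For affine prices we prove a finer result. Fix a bound $\Delta\ge2$ on the number of markets per firm and a rational range $[\alpha,\beta]$ for the indices, where $\alpha\le0\le\beta<1$. For $\theta\in[0,1]$ and $\sigma<1$ let
\begin{equation}\label{eq:gamma}
\Gamma_\theta(\sigma):=|\sigma|\Big(\frac{\theta}{1-\sigma}\Big)^{\theta}\big((1-\theta)(\Delta-1)\big)^{1-\theta},\qquad 0^0:=1.
\end{equation}
If some $\theta$ satisfies $\Gamma_\theta(\alpha)\le1$ and $\Gamma_\theta(\beta)\le1$, then an iteration on the market loads contracts in the $\ell_{1/\theta}$-norm, and the unique equilibrium can be computed exactly in polynomial time (Theorem~\ref{thm:affine}). Otherwise, approximation is PPAD-hard for a constant $\epsilon$ (Theorem~\ref{thm:hard}). The two sides meet because of a separation argument in the plane: if no $\theta$ works, then the two extreme types of firm can be chained into an amplifier.

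If no firm has diseconomies of scale, that is, $\alpha=0$, the criterion gives the following values (Corollary~\ref{cor:delta}).
\[
\begin{array}{l|cccc}
\text{markets per firm}&3&4&5&\Delta\ge3\\\hline
\text{threshold for }\beta&3/4&2/3&5/8&\Delta/(2\Delta-2)\\
\text{norm used at the threshold}&\ell_3&\ell_2&\ell_{5/3}&\ell_{\Delta/(\Delta-2)}
\end{array}
\]
For $\Delta=2$ and $\alpha=0$, every $\beta<1$ is tractable. The hardness just above $1/2$ with two markets per firm thus comes from mixing two kinds of firm, each of which is tractable alone. Finally, Section~\ref{sec:congestion} carries the lower bound over to singleton congestion games in which a private resource may have decreasing cost.

\section{Preliminaries}

We write $[z]_+:=\max\{z,0\}$.

\paragraph{Multimarket oligopolies.}
There is a set $N$ of $n$ firms and a set $E$ of $m$ markets. Firm $i$ serves the markets $E_i\subseteq E$ and chooses $x_i\in\R_{\ge0}^{E_i}$, which we extend by zeros to $E$. Its output is $X_i:=\sum_e x_{i,e}$, and the \emph{load} of market $e$ is $x_e:=\sum_i x_{i,e}$. The firm maximizes
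\[
u_i(x):=\sum_{e\in E_i}p_{i,e}(x_e)\,x_{i,e}-c_iX_i^2,
\]
where $c_i$ is a rational number of either sign. The prices $p_{i,e}:\R_{\ge0}\to\R$ are strictly decreasing, concave and differentiable. Both $p_{i,e}$ and $p'_{i,e}$ are $L$-Lipschitz, and their values at rational points are rational and computable in polynomial time.

\begin{definition}[$\epsilon$-approximate equilibrium]
A profile $x$ is an $\epsilon$-approximate equilibrium if $u_i(z,x_{-i})\le u_i(x)+\epsilon$ for all $i\in N$ and $z\in\R_{\ge0}^{E_i}$. For $\epsilon=0$ it is an equilibrium.
\end{definition}

\paragraph{Scale indices.}
The slope $a_{i,e}(t):=-p'_{i,e}(t)$ is non-decreasing in $t$. We put $a_{i,e}:=a_{i,e}(0)$ and assume $a_{i,e}>0$ whenever $c_i<0$. For a firm with $a_{i,e}>0$ on all its markets, define
\[
\sigma_{i,e}:=-2c_i/a_{i,e},\qquad \sigma_i:=\sum_{e\in E_i}\sigma_{i,e}.
\]
All numbers $\sigma_{i,e}$ of one firm have the same sign. An oligopoly is \emph{regular} if $a_{\min}:=\min_{i,e}a_{i,e}>0$ and $\sigma_i<1$ for all $i$.

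For an integer $\Delta\ge2$ and rationals $\alpha\le0\le\beta<1$, let $\M(\Delta,\alpha,\beta)$ be the class of oligopolies with rational affine prices $p_{i,e}(t)=a_{i,e}(b_{i,e}-t)$, $|E_i|\le\Delta$ and $\sigma_i\in[\alpha,\beta]$. These oligopolies are regular. The triple $(\Delta,\alpha,\beta)$ is fixed and is not part of the input. Throughout, $r:=\Delta-1$.

\begin{definition}[Contractive triple]
The triple $(\Delta,\alpha,\beta)$ is contractive if there is a $\theta\in[0,1]$ with $\Gamma_\theta(\alpha)\le1$ and $\Gamma_\theta(\beta)\le1$, where $\Gamma_\theta$ is given by~\eqref{eq:gamma}.
\end{definition}

\paragraph{Pure-Circuit.}
An instance of \textsc{Pure-Circuit} consists of nodes and gates. The nodes of a gate are distinct, and each node is an output of exactly one gate. The task is to give the nodes values in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
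\item A NOT gate has one input and a NOR gate has two. The output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}[Deligkas et al.~{\cite[Corollary 2.3]{DFHM}}]\label{thm:pc}
\textsc{Pure-Circuit} with these gates is PPAD-complete, even if every node is an input of exactly one gate.
\end{theorem}

\section{Contractions and Tractable Oligopolies}\label{sec:easy}

In Section~\ref{sec:conditions} we describe equilibria as the zeros of a map on load vectors. Expressing a firm's quantity through the total load is a classical device, see~\cite{SY}. Section~\ref{sec:norm} selects a norm that suits this map, and Section~\ref{sec:algorithms} derives the algorithms. All oligopolies in the first two subsections are regular.

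\subsection{Equilibrium Conditions}\label{sec:conditions}

For a firm $i$ and a vector $t\in\R^E_{\ge0}$, consider the system
\begin{equation}\label{eq:reply}
y_e=\Big[\frac{p_{i,e}(t_e)-2c_iX}{a_{i,e}(t_e)}\Big]_+\quad(e\in E_i),\qquad X=\sum_{e\in E_i}y_e .
\end{equation}
For affine prices the first equation reads $y_e=[b_{i,e}-t_e+\sigma_{i,e}X]_+$.

\begin{lemma}\label{lem:reply}
System~\eqref{eq:reply} has a unique solution $y_i(t)$, computable in polynomial time for rational $t$. Its output $X$ is at most
\[
Y_i:=\frac1{1-[\sigma_i]_+}\sum_{e\in E_i}\frac{[p_{i,e}(0)]_+}{a_{i,e}}.
\]
The profit $u_i$ is $a_{\min}$-strongly concave in $x_i$. Moreover, $x_i$ is a best response to $x_{-i}$ if and only if $x_i=y_i(t)$, where $t$ is the load vector of $x$.
\end{lemma}

\begin{proof}
The sum of the brackets in~\eqref{eq:reply} is a non-negative piecewise linear function of $X$ with slopes at most $[\sigma_i]_+<1$. It therefore has a unique fixed point, which is found by sorting the breakpoints. For $X\ge0$ the sum is at most $(1-[\sigma_i]_+)Y_i+[\sigma_i]_+X$, so $X\le Y_i$.

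The partial derivative of $u_i$ in $x_{i,e}$ is
\begin{equation}\label{eq:gradient}
p_{i,e}(x_e)-a_{i,e}(x_e)x_{i,e}-2c_iX_i.
\end{equation}
As $x_{i,e}$ grows, each of the first two terms decreases at rate at least $a_{i,e}$. The Cauchy--Schwarz inequality gives $-2c_i(\sum_ev_e)^2\le[\sigma_i]_+\sum_ea_{i,e}v_e^2$ for every $v\in\R^{E_i}$. So if $x_i$ changes by $v$, the inner product of $v$ with the change of the gradient is at most $-(2-[\sigma_i]_+)\sum_ea_{i,e}v_e^2\le-a_{\min}\|v\|_2^2$. This is strong concavity. Hence $x_i$ is optimal exactly if~\eqref{eq:gradient} is non-positive for all $e\in E_i$ and zero where $x_{i,e}>0$. This is~\eqref{eq:reply}.
\end{proof}

In particular, every best response has output at most $Y_i$. Negative costs are thus only a normalization. Adding $2|c_i|Y_iX$ to the cost of firm $i$ and $2|c_i|Y_i$ to its prices leaves $u_i$ unchanged and makes the cost non-negative and non-decreasing on $[0,Y_i]$.

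By Lemma~\ref{lem:reply}, the equilibria are exactly the profiles $(y_i(t))_{i\in N}$ for which $t$ is a zero of
\[
F(t):=t-\sum_{i\in N}y_i(t).
\]
Let $\kappa:=1$ if all prices are affine, and $\kappa:=1+L\max_iY_i/a_{\min}$ otherwise. A \emph{response matrix} of firm $i$ is a linear map $A$ on $\R^E$ of the form
\begin{equation}\label{eq:matrix}
(Av)_e=\kappa_ev_e+\frac{d_e\sigma_{i,e}}{1-\sigma'}\sum_{f\in E_i}\kappa_fv_f\quad(e\in E_i),
\qquad\sigma':=\sum_{f\in E_i}d_f\sigma_{i,f},
\end{equation}
with $(Av)_e=0$ for $e\notin E_i$. Here $\kappa_e\in[0,\kappa]$ and $d_e\in[0,1]$, and for affine prices we require $\kappa_e=d_e$. Note that $\sigma'$ lies between $0$ and $\sigma_i$.

\begin{lemma}\label{lem:secant}
For all $t,t'\in\R^E_{\ge0}$ there is a response matrix $A$ of firm $i$ with $y_i(t')-y_i(t)=A(t-t')$.
\end{lemma}

\begin{proof}
Let $X$ and $X'$ be the outputs of $y_i(t)$ and $y_i(t')$. It suffices to find $\kappa_e$ and $d_e$ with
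\begin{equation}\label{eq:secant}
y_{i,e}(t')-y_{i,e}(t)=\kappa_e(t_e-t'_e)+d_e\sigma_{i,e}(X'-X).
\end{equation}
Indeed, summing over $e$ then gives $X'-X=\sum_f\kappa_f(t_f-t'_f)/(1-\sigma')$. For affine prices, \eqref{eq:secant} holds with $\kappa_e=d_e$, because $[z']_+-[z]_+=d(z'-z)$ for some $d\in[0,1]$.

In general, drop the indices $i,e$ and let $\psi(s,X):=[p(s)-2cX]_+/a(s)$. Since $a(s)\ge a(0)$, changing $X$ to $X'$ changes $\psi$ by $d_e\sigma_{i,e}(X'-X)$ for some $d_e\in[0,1]$. Now fix $X\in[0,Y_i]$, let $0\le s_1<s_2$ and put $\psi_j:=\psi(s_j,X)$. Then $\psi_2\le\psi_1\le Y_i$, and
\[
a(s_1)\psi_1-a(s_2)\psi_2\le p(s_1)-p(s_2)\le a(s_2)(s_2-s_1).
\]
Adding $(a(s_2)-a(s_1))\psi_1\le LY_i(s_2-s_1)$ and dividing by $a(s_2)$ yields $\psi_1-\psi_2\le\kappa(s_2-s_1)$. Changing the two arguments of $\psi$ one after the other proves~\eqref{eq:secant}.
\end{proof}

The map $\sum_iy_i$ is therefore continuous, and it takes values in $[0,Y]^E$ for $Y:=\sum_iY_i$. By Brouwer's theorem, every regular oligopoly has an equilibrium.

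\subsection{Choosing the Norm}\label{sec:norm}

Fix $q\in[1,\infty]$. For $v\in\R^E$ and $q<\infty$, let $v^*_e:=\sgn(v_e)|v_e|^{q-1}$, where $\sgn(0)=0$. For $q=\infty$, let $v^*_e:=\sgn(v_e)$ for the first $e$ that maximizes $|v_e|$, and let all other entries be zero. In both cases $v$ and $v^*$ attain equality in H\"older's inequality. A matrix $A$ is \emph{$q$-accretive} if $\langle v^*,Av\rangle\ge0$ for all $v$. This notion is standard~\cite{LP}; see~\cite{DJPB} for its use in iterative methods. Sums of $q$-accretive matrices are $q$-accretive, and H\"older's inequality shows that such a matrix satisfies
\begin{equation}\label{eq:expand}
\|v+\lambda Av\|_q\ge\|v\|_q\qquad\text{for all }v\in\R^E,\ \lambda\ge0.
\end{equation}

\begin{lemma}\label{lem:accretive}
Let $A$ be a response matrix of firm $i$.
\begin{enumerate}
\item[(a)] If $\sigma_i\le1/2$, then $A$ is $1$-accretive.
\item[(b)] If the oligopoly lies in $\M(\Delta,\alpha,\beta)$ and $\Gamma_\theta(\alpha),\Gamma_\theta(\beta)\le1$, then $A$ is $q$-accretive for $q=1/\theta$.
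\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sum_e|d_e\sigma_{i,e}|=|\sigma'|\le1-\sigma'$, we have
\[
\langle v^*,Av\rangle\ge\Big(1-\frac{|\sigma'|}{1-\sigma'}\Big)\sum_{e\in E_i}\kappa_e|v_e|\ge0.
\]

(b) On either side of zero, $|\sigma|/(1-\sigma)^\theta$ increases with $|\sigma|$. Hence $\Gamma_\theta\le1$ on all of $[\alpha,\beta]$. With $\kappa_e=d_e$, the terms containing $d_e^2$ cancel, and we get
\[
(1-\sigma')\langle v^*,Av\rangle=\sum_{e\in E_i}v^*_ed_e\Big(\Big(1-\sum_{f\ne e}d_f\sigma_{i,f}\Big)v_e+\sigma_{i,e}\sum_{f\ne e}d_fv_f\Big).
\]
The right side is affine in each single $d_e$. So it suffices to prove that it is non-negative when $d$ is the indicator vector of a set $S\subseteq E_i$. It then equals
\[
(1-\sigma')\sum_{f\in S}v^*_fv_f+\sum_{e\in S}\sigma_{i,e}v^*_e\sum_{f\in S}v_f.
\]
This is non-negative if $\sigma'=0$. Otherwise it is a convex combination, with weights $\sigma_{i,e}/\sigma'$ for $e\in S$, of the numbers
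\[
Z_e:=v^*_ev_e+\sum_{f\in S\setminus\{e\}}\big((1-\sigma')v^*_fv_f+\sigma'v^*_ev_f\big).
\]
Let $0<\theta<1$. The weighted AM--GM inequality gives
\[
\frac{|v_e|^q}{r}+(1-\sigma')|v_f|^q
\ge\Big(\frac{|v_e|^q}{r(1-\theta)}\Big)^{1-\theta}\Big(\frac{(1-\sigma')|v_f|^q}{\theta}\Big)^{\theta}
=\frac{|\sigma'v^*_ev_f|}{\Gamma_\theta(\sigma')}\ge|\sigma'v^*_ev_f|.
\]
Summing over the at most $r$ markets $f\in S\setminus\{e\}$ shows $Z_e\ge0$.

Let $\theta=0$. If $v_e^*=0$, then clearly $Z_e\ge0$. Otherwise $|v_e|$ is maximal, and $Z_e\ge|v_e|(1-r|\sigma'|)=|v_e|(1-\Gamma_0(\sigma'))\ge0$. Finally, for $\theta=1$ the condition $\Gamma_1(\beta)\le1$ says $\beta\le1/2$, and (a) applies.
\end{proof}

\begin{lemma}\label{lem:iteration}
Let $\sigma_i\le\beta$ for all $i$, where $0\le\beta<1$, and let all response matrices be $q$-accretive for the same $q$. Put $\Lambda:=1+\lceil2nm\kappa/(1-\beta)\rceil$. Then $F$ is $\Lambda$-Lipschitz in the $\ell_q$-norm and has a unique zero $t^*$. A point $t\ge0$ with $\|t-t^*\|_q\le\xi$ can be computed in time polynomial in the input size, $\Lambda$ and $\log(1/\xi)$.
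\end{lemma}

\begin{proof}
Fix $t,t'\ge0$ and let $v:=t-t'$. By Lemma~\ref{lem:secant}, $F(t)-F(t')=Jv$, where $J=I+\sum_iA_i$ for response matrices $A_i$. By~\eqref{eq:matrix}, every vector $z$ satisfies
\[
\|A_iz\|_q\le\|A_iz\|_1\le\kappa\Big(1+\frac{|\sigma'|}{1-\sigma'}\Big)\|z\|_1\le\frac{2m\kappa}{1-\beta}\|z\|_q.
\]
So $\|J\|_q\le\Lambda$. Let $\lambda:=1/(2\Lambda^2)$. By~\eqref{eq:expand}, $\|(I+\lambda J)z\|_q\ge(1+\lambda)\|z\|_q$ for all $z$. For $z=(I-\lambda J)v$ this gives
\[
(1+\lambda)\|(I-\lambda J)v\|_q\le\|(I-\lambda^2J^2)v\|_q\le(1+\lambda/2)\|v\|_q.
\]
Hence the map $t\mapsto t-\lambda F(t)=(1-\lambda)t+\lambda\sum_iy_i(t)$ is a contraction of $\R^E_{\ge0}$ with factor $1-\lambda/3$. Its unique fixed point is $t^*$, and $\|t^*\|_q\le\|t^*\|_1\le Y$.

Iterate this map from $0$, rounding all coordinates down to multiples of $\lambda\xi/(6m)$ after each step. The iterates stay in $[0,Y]^E$. After $k$ steps, the distance to $t^*$ is at most $(1-\lambda/3)^kY+\xi/2$.
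\end{proof}

\subsection{Exact and Approximate Equilibria}\label{sec:algorithms}

\begin{theorem}\label{thm:affine}
If $(\Delta,\alpha,\beta)$ is contractive, then every oligopoly in $\M(\Delta,\alpha,\beta)$ has a unique equilibrium. It is rational and can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:accretive}(b) and~\ref{lem:iteration} apply with $\Lambda=O(nm)$ and give uniqueness. Let $A_i$ be the response matrix in which $d$ indicates the support of $y_i(t^*)$. Solving~\eqref{eq:reply} on this support gives $y_i(t^*)=A_i(b_i-t^*)$, where $b_i$ is the vector $(b_{i,e})_e$ extended by zeros. Hence
\[
\Big(I+\sum_iA_i\Big)t^*=\sum_iA_ib_i.
\]
The matrix is non-singular by~\eqref{eq:expand}. So $t^*$ is rational, and its denominators are at most a number $D$ of polynomial encoding length that is known in advance. We apply Lemma~\ref{lem:iteration} with $\xi=1/(3D^2)$, recover $t^*$ by continued fractions~\cite[Section 5.1]{GLS}, and return $(y_i(t^*))_{i\in N}$.
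\end{proof}

\begin{theorem}\label{thm:concave}
Consider a multimarket oligopoly with concave prices as in Section~2, in which $\sigma_i\le1/2$ for every firm with $c_i<0$. Let $\delta\ge1$ satisfy $p_{i,e}(\delta)\le0$ for all $i$ and $e\in E_i$. Then an $\epsilon$-approximate equilibrium can be computed in time polynomial in the input size, $L$, $\delta$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$. Let $\mu:=\epsilon/(8m^2\delta^2)$ and replace each price by $p_{i,e}(t)-\mu t$. Call the new profits $\tilde u_i$. The new oligopoly is regular, with $a_{\min}\ge\mu$, indices at most $1/2$ and $Y_i\le2mL\delta/\mu$. So $\kappa$ and $\Lambda$ are polynomial in $n,m,L,\delta$ and $1/\epsilon$. By Lemmas~\ref{lem:accretive}(a) and~\ref{lem:iteration}, we can compute $t\ge0$ with
\[
\|F(t)\|_1\le\frac{\mu}{L+\mu+LY}.
\]
Put $x_i:=y_i(t)$. The load vector of $x$ is $t-F(t)$.

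Let $g$ be the gradient~\eqref{eq:gradient} of $\tilde u_i$ at $x$, and let $g'$ be the same expression with $t_e$ in place of $x_e$. Then $\|g-g'\|_2\le(L+\mu+LY)\|F(t)\|_1\le\mu$. By~\eqref{eq:reply}, $\langle g',z-x_i\rangle\le0$ for every strategy $z$. Strong concavity gives
\[
\tilde u_i(z,x_{-i})-\tilde u_i(x)\le\mu\|z-x_i\|_2-\tfrac\mu2\|z-x_i\|_2^2\le\tfrac\mu2\le\tfrac\epsilon2.
\]

Now let $z$ be a best response to $x_{-i}$ in the original oligopoly. It exists because $u_i$ tends to $-\infty$ with the output. This is immediate for $c_i\ge0$, and for $c_i<0$ it follows from the proof of strong concavity in Lemma~\ref{lem:reply}. Let $Z$ be the output of $z$, let $S$ be its support, and let $s$ be the load vector of $(z,x_{-i})$. For $e\in S$, the derivative~\eqref{eq:gradient} vanishes, so $p_{i,e}(s_e)\ge2c_iZ$. If $c_i\ge0$, this gives $s_e\le\delta$. If $c_i<0$, it gives $s_e\le\delta+\sigma_{i,e}Z$, because $p_{i,e}(s_e)\le-a_{i,e}(s_e-\delta)$ whenever $s_e\ge\delta$. In both cases
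\[
Z\le\sum_{e\in S}s_e\le m\delta+Z/2.
\]
Thus $\sum_{e\in S}s_e\le2m\delta$ and $\mu\sum_ez_es_e\le\epsilon/2$. We conclude that
\[
u_i(z,x_{-i})\le\tilde u_i(z,x_{-i})+\epsilon/2\le\tilde u_i(x)+\epsilon\le u_i(x)+\epsilon.\qedhere
\]
\end{proof}

\section{Amplification and PPAD-Hardness}\label{sec:hard}

We now fix a triple $(\Delta,\alpha,\beta)$ that is not contractive. Since $\Gamma_1(\alpha)<1$, we have $\Gamma_1(\beta)>1$, that is, $\beta>1/2$.

The building block is a firm with very steep prices on $r$ \emph{input} markets and a moderate price slope on one \emph{output} market. Its quantities on the inputs hardly react to its marginal cost, while its quantity on the output does. So the firm passes a change of load from the inputs to the output, and almost nothing back. It also damps changes of load on every market it serves. Section~\ref{sec:amplifier} finds a chain in which transmission outweighs damping. Section~\ref{sec:networks} realizes such chains by oligopolies, and Section~\ref{sec:reduction} uses them as the wires of a circuit.

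\subsection{Amplifying Sequences}\label{sec:amplifier}

\begin{lemma}\label{lem:amplifier}
There are $s_1,\dots,s_\ell\in\{\alpha,\beta\}\setminus\{0\}$, an even number of them positive, and positive integers $K_1,\dots,K_\ell$ such that, with $K_{\ell+1}:=K_1$,
\[
G:=\prod_{j=1}^{\ell}\frac{r|s_j|K_j}{K_j+(1-s_j)(1+rK_{j+1})}>1 .
\]
\end{lemma}

\begin{proof}
For $s\in\{\alpha,\beta\}\setminus\{0\}$ and $\rho>0$, let
\[
g(s,\rho):=\frac{r|s|}{1+r(1-s)\rho}.
\]
Then $\sup_\rho g(s,\rho)\rho^\theta\ge\Gamma_\theta(s)$ for every $\theta\in[0,1]$. For $0<\theta<1$, the value $\Gamma_\theta(s)$ is attained at $\rho=\theta/((1-\theta)r(1-s))$. For $\theta=0$ let $\rho\to0$, and for $\theta=1$ let $\rho\to\infty$.

Let $C\subseteq\R^2$ be the convex hull of all points $\big(\log g(s,\rho),\,\log(\rho\,g(s,\rho))\big)$. Suppose that $C$ misses the open positive quadrant. Separating these two convex sets gives a $\theta\in[0,1]$ with $(1-\theta)z_1+\theta z_2\le0$ for all $z\in C$. Then $g(s,\rho)\rho^\theta\le1$ for all $s$ and $\rho$. As $\Gamma_\theta(0)=0$, the triple is contractive, a contradiction.

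So some convex combination of these points lies in the open quadrant, and we may take its weights rational. Clearing denominators gives a finite sequence $(s_j,\rho_j)_j$ with
\[
\prod_jg(s_j,\rho_j)>1\qquad\text{and}\qquad\prod_j\rho_j\,g(s_j,\rho_j)>1.
\]
Now change $\rho_1$ until $\prod_j\rho_j=1$. Decreasing $\rho_1$ increases the first product, and increasing $\rho_1$ increases the second. At the end the two products coincide, so both exceed one. By continuity we may also take the $\rho_j$ rational, still with product one.

Choose positive integers with $K_{j+1}=\rho_jK_j$. If we multiply them all by a growing integer, the $j$th factor of $G$ tends to $g(s_j,\rho_j)$, so eventually $G>1$. Repeating the whole sequence twice makes the number of positive $s_j$ even.
\end{proof}

For example, if $\Delta=2$, $\alpha=-15$ and $\beta=3/4$, then $g(\beta,8)\,g(\alpha,1/8)=\frac14\cdot5>1$.

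\subsection{Networks of Markets}\label{sec:networks}

A \emph{network} is a directed graph without loops or parallel arcs, together with the following rational data. There is a global number $Q>0$, and every node $w$ has a \emph{bias} $h_w\ge0$. Every arc $vw$ has an \emph{index} $s_{vw}\in\{\alpha,\beta\}$, a positive integer \emph{multiplicity} $K_{vw}$ and a \emph{reserve} $Q_{vw}\in\{0,Q\}$. Each node $w$ carries a real variable $z_w$ and the equation
\begin{equation}\label{eq:node}
z_w+\sum_{ww'}rK_{ww'}\max\{-Q_{ww'},z_w\}
+\sum_{vw}K_{vw}\max\Big\{-Q,\frac{z_w+s_{vw}\,r\max\{-Q_{vw},z_v\}}{1-s_{vw}}\Big\}=h_w.
\end{equation}
The sums run over the arcs leaving and entering $w$, respectively. The left side is piecewise linear and increases in $z_w$ with slope at least one. So~\eqref{eq:node} determines $z_w$ as a Lipschitz function $\Phi_w$ of the values at the predecessors of $w$. This function is non-increasing in $z_v$ if $s_{vw}>0$, and non-decreasing in $z_v$ if $s_{vw}<0$.

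\begin{lemma}\label{lem:simulation}
Fix $\zeta>0$, a bound on the degrees, and a finite set of values for the data of a network. Then there is an $\epsilon>0$ with the following property. From every such network one can construct in polynomial time an oligopoly in $\M(\Delta,\alpha,\beta)$, each of whose $\epsilon$-approximate equilibria yields, in polynomial time, a vector $z$ with $|z_w-\Phi_w(z)|\le\zeta$ for all nodes $w$. The coefficients of the oligopoly lie in a fixed finite set, and the number of firms per market is bounded.
\end{lemma}

\begin{proof}
For each node $w$, create a block $B_w$ of $r$ markets with the reference load
\[
T_w:=h_w+\sum_{ww'}rK_{ww'}Q_{ww'}+\sum_{vw}K_{vw}Q.
\]
Let $\eta\in(0,1/r)$ be rational. For each arc $vw$ and each $f\in B_w$, create $K_{vw}$ firms $i$ with $E_i=B_v\cup\{f\}$. Writing $s=s_{vw}$, we set $c_i:=-s/2$ and
\[
p_{i,e}(t):=\frac{T_v+Q_{vw}-t}{\eta}\quad(e\in B_v),\qquad
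p_{i,f}(t):=\frac{T_w+(1-s)Q-srQ_{vw}-t}{1-r\eta}.
\]
Then $\sigma_{i,e}=s\eta$ and $\sigma_{i,f}=s(1-r\eta)$. So $\sigma_i=s$, $|E_i|=\Delta$ and $a_{\min}\ge1$.

Let $x$ be an $\epsilon$-approximate equilibrium and put $\omega:=\eta+\sqrt\epsilon$. The constants in $O(\cdot)$ below do not depend on $\eta$, on $\epsilon$ or on the size of the network. For each node $v$ and each $e\in B_v$, let $z_e:=T_v-x_e$.

Consider a firm $i$ as above and its best response $\hat x_i$ to $x_{-i}$. Strong concavity gives $\|x_i-\hat x_i\|_2\le\sqrt{2\epsilon}$. So the loads of $(\hat x_i,x_{-i})$ and $x$ differ by $O(\omega)$. The intercepts $b_{i,e}$ do not depend on $\eta$, so the output of $\hat x_i$ is at most $Y_i=O(1)$. For $e\in B_v$, equation~\eqref{eq:reply} therefore gives
\begin{equation}\label{eq:input}
\hat x_{i,e}=[Q_{vw}+z_e]_++O(\omega)=Q_{vw}+\max\{-Q_{vw},z_e\}+O(\omega).
\end{equation}
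On the market $f$ it gives $\hat x_{i,f}=[P+s\hat x_{i,f}]_+$, where
\[
P=(1-s)Q+z_f+s\sum_{e\in B_v}(\hat x_{i,e}-Q_{vw})+O(\omega).
\]
Since $s<1$, this forces $\hat x_{i,f}=[P]_+/(1-s)$. With $W_{vw}:=\sum_{e\in B_v}\max\{-Q_{vw},z_e\}$ we obtain
\begin{equation}\label{eq:output}
\hat x_{i,f}=Q+\max\Big\{-Q,\frac{z_f+sW_{vw}}{1-s}\Big\}+O(\omega).
\end{equation}
The estimates~\eqref{eq:input} and~\eqref{eq:output} also hold for $x_i$ in place of $\hat x_i$.

A market $f\in B_w$ is an input of $rK_{ww'}$ firms for each arc $ww'$, and it is the output of $K_{vw}$ firms for each arc $vw$. Their quantities add up to $x_f=T_w-z_f$. By the definition of $T_w$,
\[
z_f+\sum_{ww'}rK_{ww'}\max\{-Q_{ww'},z_f\}+\sum_{vw}K_{vw}\max\Big\{-Q,\frac{z_f+s_{vw}W_{vw}}{1-s_{vw}}\Big\}=h_w+O(\omega).
\]
The left side is the same function of $z_f$ for all $f\in B_w$, and its slope is at least one. So the values $z_f$ within a block agree up to $O(\omega)$. Let $z_w$ be any one of them. Then $W_{vw}=r\max\{-Q_{vw},z_v\}+O(\omega)$, so~\eqref{eq:node} holds up to $O(\omega)$. Using the slope bound again, $|z_w-\Phi_w(z)|=O(\omega)$. It remains to choose $\eta$ and $\epsilon$ as sufficiently small constants.
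\end{proof}

\subsection{The Reduction}\label{sec:reduction}

We encode gates by thresholds, in the manner of the threshold games of~\cite{PP,DFHM}.

\begin{theorem}\label{thm:hard}
If $(\Delta,\alpha,\beta)$ is not contractive, then there is an $\epsilon>0$ for which computing an $\epsilon$-approximate equilibrium in $\M(\Delta,\alpha,\beta)$ is PPAD-hard. This holds even if all coefficients come from a fixed finite set and the number of firms per market is bounded. The number $\epsilon$, the set and the bound depend only on the triple.
\end{theorem}

\begin{proof}
\emph{Step 1: thresholds.} Take an instance as in Theorem~\ref{thm:pc}. We build a directed graph $H$ with a threshold $\tau_w\in\{\frac13,\frac23\}$ at each node. The output of a NOT or NOR gate has the inputs of the gate as predecessors, and its threshold is $\frac13$. For a PURIFY gate with input $v$, we add a node $\bar v$ with predecessor $v$ and threshold $\frac13$. The two outputs both have the predecessor $\bar v$, and their thresholds are $\frac13$ and $\frac23$. All in- and out-degrees of $H$ are one or two.

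For a real vector $z$, let $S_w$ be the sum of $[z_v]_+$ over the predecessors $v$ of $w$ in $H$. Suppose that every node $w$ satisfies
\begin{equation}\label{eq:threshold}
S_w\le\tau_w-\tfrac16\ \Rightarrow\ z_w\ge1,\qquad\qquad S_w\ge\tau_w+\tfrac16\ \Rightarrow\ z_w\le0.
\end{equation}
Give $w$ the value $0$ if $z_w\le0$, the value $1$ if $z_w\ge1$, and $\bot$ otherwise. A node then has value $1$ if all its predecessors have value $0$, and it has value $0$ if some predecessor has value $1$. This verifies the NOT and NOR gates, and shows that PURIFY gates copy inputs in $\{0,1\}$. Moreover, if $z_{\bar v}\ge\frac12$, the output with threshold $\frac13$ is $0$, and if $z_{\bar v}\le\frac12$, the output with threshold $\frac23$ is $1$. So it suffices to find a vector satisfying~\eqref{eq:threshold}.

\emph{Step 2: the network.} Extend the sequences of Lemma~\ref{lem:amplifier} periodically. For a node $w$ of $H$ and a positive integer $M$, put
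\[
D_w:=1+rK_1\deg^{\rm out}(w)+\frac{K_1\deg^{\rm in}(w)}{1-\beta},\qquad
\gamma_w:=\frac{r\beta K_1G^M}{(1-\beta)D_w}.
\]
Since $G>1$, we can fix a constant $M$ such that $\gamma_w\ge12$ for all possible degrees. Let $k:=M\ell$. Replace each arc $vw$ of $H$ by a path $v=v_0,v_1,\dots,v_k,w$ with new inner nodes.
\begin{itemize}
\item The arc $v_{j-1}v_j$ has index $s_j$, multiplicity $K_j$ and reserve $Q$.
\item The last arc $v_kw$ has index $\beta$, multiplicity $K_1$ and reserve $0$.
\item Inner nodes have bias $0$, and a node $w$ of $H$ has bias $\tau_w\gamma_wD_w$.
\end{itemize}
The constant $Q$ is chosen in the next step. Composing the functions $\Phi$ along the paths into $w$ gives a function $\Psi_w$ of the values at the predecessors of $w$ in $H$.

\emph{Step 3: the function $\Psi_w$.} First let all arguments $z_v$ lie in $[0,1]$. Replace every maximum in~\eqref{eq:node} by its second entry, at $w$ and at the inner nodes of the paths into $w$. The resulting linear equations have the solution
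\[
z_{v_j}=-\frac{rs_jK_j}{K_j+(1-s_j)(1+rK_{j+1})}\,z_{v_{j-1}}\quad(1\le j\le k),
\qquad z_w=\gamma_w\Big(\tau_w-\sum_vz_v\Big).
\]
Here we used $K_{k+1}=K_1$ and $z_{v_k}=G^Mz_v$, which holds because an even number of the $s_j$ are positive. Since $z_{v_k}\ge0$, the replacement is valid for the maxima with reserve $0$. All second entries are bounded by a constant that does not depend on $Q$. We fix an integer $Q$ above this constant, which makes all other replacements valid too. Therefore
\begin{equation}\label{eq:psi}
\Psi_w(z)=\gamma_w\Big(\tau_w-\sum_vz_v\Big)\qquad\text{if all arguments lie in }[0,1].
\end{equation}

Now let the arguments be arbitrary. Along each path, the map $z_v\mapsto z_{v_k}$ is non-decreasing, again by parity, and it fixes $0$. The function $\Phi_w$ is non-increasing in $z_{v_k}$ and depends on it only through $[z_{v_k}]_+$. Hence $\Psi_w$ is non-increasing in each $z_v$ and depends on it only through $[z_v]_+$.

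If $S_w\le\tau_w-\frac16$, then all $[z_v]_+$ lie in $[0,1]$, and~\eqref{eq:psi} gives $\Psi_w(z)\ge2$. If $S_w\ge\tau_w+\frac16$, replace each argument by $\min\{[z_v]_+,1\}$. This does not decrease $\Psi_w$. The sum stays at least $\tau_w+\frac16$, because this number is below one. So~\eqref{eq:psi} gives $\Psi_w(z)\le-2$.

\emph{Step 4: errors.} The paths have constant length, and the functions $\Phi$ have a common Lipschitz constant. So there is a constant $\zeta>0$ such that errors of at most $\zeta$ at all nodes of the network imply $|z_w-\Psi_w(z)|\le1$ at all nodes of $H$. By Step~3, such a vector satisfies~\eqref{eq:threshold}. The network has bounded degrees, and its data lie in a finite set that depends only on the triple. Lemma~\ref{lem:simulation} completes the reduction.
\end{proof}

It remains to evaluate the criterion. The first corollary shows that the constant in Theorem~\ref{thm:concave} is optimal.

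\begin{corollary}\label{cor:half}
For every $\beta>1/2$ there is an $\epsilon>0$ for which computing an $\epsilon$-approximate equilibrium is PPAD-hard in oligopolies with firm-specific affine prices, two markets per firm and indices at most $\beta$. This holds even if $L$ and $\delta$ are bounded by constants.
\end{corollary}

\begin{proof}
We may assume that $\beta$ is rational and less than one. Let $\Delta=2$. Since $\Gamma_1(\beta)>1$, continuity gives a $\theta_0\in(0,1)$ with $\Gamma_\theta(\beta)>1$ for all $\theta\ge\theta_0$. For $\theta\le\theta_0$ we use $\theta^\theta(1-\theta)^{1-\theta}\ge\frac12$ and obtain
\[
\Gamma_\theta(\alpha)\ge\frac{|\alpha|}{2(1+|\alpha|)^{\theta_0}}.
\]
This exceeds one for a sufficiently negative integer $\alpha$. Then $(2,\alpha,\beta)$ is not contractive, and Theorem~\ref{thm:hard} applies.
\end{proof}

\begin{corollary}\label{cor:delta}
Let $\Delta\ge2$ and let $\beta\in[0,1)$ be rational. If $\beta\le\Delta/(2\Delta-2)$, then exact equilibria in $\M(\Delta,0,\beta)$ can be computed in polynomial time. Otherwise, computing an $\epsilon$-approximate equilibrium in this class is PPAD-hard for some constant $\epsilon>0$.
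\end{corollary}

\begin{proof}
For $0<\theta<1$, the weighted AM--GM inequality gives
\[
1-\beta+\frac1r\ge\Big(\frac{1-\beta}{\theta}\Big)^\theta\Big(\frac1{r(1-\theta)}\Big)^{1-\theta},
\]
with equality at $\theta=(1-\beta)/(1-\beta+1/r)$. Hence $\min_\theta\Gamma_\theta(\beta)=\beta/(1-\beta+1/r)$. This is at most one exactly if $\beta\le\Delta/(2\Delta-2)$. As $\Gamma_\theta(0)=0$, the claims follow from Theorems~\ref{thm:affine} and~\ref{thm:hard}. For $\Delta\ge3$, the minimizer at the threshold is $\theta=(\Delta-2)/\Delta$.
\end{proof}

Hardness passes to larger classes, so for $\Delta\ge3$ nothing is lost by assuming $\beta<1$. For $\Delta=2$ we do not give a full classification of the range $\beta\ge1$.

\section{Atomic Splittable Congestion Games}\label{sec:congestion}

We finish by returning to the games of~\cite{HT}. In an atomic splittable singleton congestion game, player $i$ splits a demand $d_i$ over her resources and minimizes $\sum_ec_{i,e}(x_e)x_{i,e}$. The algorithm of~\cite{HT} requires non-decreasing convex costs. Monotonicity cannot be replaced by convexity of each player's objective, even if it fails only on resources that no other player can use.

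\begin{corollary}
For every $\gamma>1/4$ there is an $\epsilon>0$ for which computing an $\epsilon$-approximate equilibrium is PPAD-hard in singleton games with player-specific affine costs and the following properties. Each player has two resources with positive slopes $a,a'$ and one private resource with slope at least $-\gamma/(1/a+1/a')$. Her total cost is strongly convex on her strategy set. Demands and coefficients come from a fixed finite set, and costs are non-negative at all feasible loads.
\end{corollary}

\begin{proof}
Take the oligopolies from the proof of Corollary~\ref{cor:half} with $\beta=2\gamma$, and apply the transformation of~\cite[Section 4]{HT} with the demands $d_i:=Y_i+1$. Market $e$ becomes a resource with cost $-p_{i,e}$. Player $i$ also gets a private resource with cost $c_i(t-2d_i)$, whose slope is $c_i=-\frac12\sigma_i/(1/a+1/a')$. This resource carries the load $d_i-X_i$ and contributes $c_i(X_i^2-d_i^2)$ to her cost. After adding a large constant to all cost functions, her total cost is a constant minus $u_i$. By Lemma~\ref{lem:reply}, it is strongly convex, and every best response of the oligopoly is feasible in the congestion game. So every $\epsilon$-approximate equilibrium of the congestion game gives one of the oligopoly.
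\end{proof}

\end{document}
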